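# Playing weighted Tron with several ends on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weighted Tron, Alice and Bob grow disjoint paths, each at one end, in a graph whose non-negative vertex weights sum to 1. We let the paths grow at both ends. More generally, we let each player grow a subtree with at most $k$ leaves. Alice starts, and a player who can move must do so. We prove that for $k=2$ the largest lead Bob can force on a tree is exactly $2/37$. For general $k\ge2$ it is $1/(5k+\Theta(\sqrt k))$, and it never exceeds $1/(5k)$.

## 1. Introduction

In many games on graphs the players collect vertices under a connectivity rule, and the form of that rule decides whether it pays to move first. In Tron, studied by Bodlaender and Kloks [1], Alice and then Bob choose a start vertex. Each then builds a path by repeatedly claiming a free neighbour of his or her latest vertex. Hoske, Rollin, Ueckerdt and Walzer [5] put weights of total 1 on the vertices. They proved that the largest lead Bob can force on a tree is exactly $1/5$.

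In the Pizza Game, which they discuss as a relative of Tron, the players share one path that grows at either end. This suggests giving each Tron player two ends, or even more. If arbitrary subtrees may be grown, Alice never loses on a tree. She starts at a weighted centroid, which confines Bob to a component of weight at most $1/2$, and she takes the rest. We ask what happens in between.

*Are two ends enough to save Alice on trees? If not, how fast does Bob's lead vanish as the number of ends grows?*

Fix $k\ge 2$. An *instance* $(T,w)$ is a tree with non-negative vertex weights that sum to 1. A subtree is *admissible* if it has at most $k$ leaves. In *$k$-ended Tron*, Alice and Bob alternately claim free vertices, Alice first, so that the vertices of each player always form an admissible subtree. A player with a legal move must move, a player without one is skipped, and the game ends when neither can move.

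The *outcome* is Bob's weight minus Alice's weight. The *value* of the instance is the outcome under optimal play. Let $\Delta_k$ be the supremum of the values of all instances. For $k=2$, each player builds a path and may extend it at either end.

**Theorem 1.** $\Delta_2=2/37$, *and this value is attained by the tree in Figure 1.*

```
  7                                  8
  |                                  |
  0 -- 0 -- 0 -- 3 -- 0 -- 0 -- 0 -- 0
  |    |    |                        |
  7    5    3                        4
```

*Figure 1. A tree of value $2/37$ for $k=2$, with weights in units of $1/37$. The horizontal path is $v_1,\dots,v_8$ from left to right.*

**Theorem 2.** *For every $k\ge2$,*
$$5k+\sqrt{3k}-\tfrac94\;\le\;\frac1{\Delta_k}\;\le\;5k+10\sqrt k+19 .$$
*In particular, $\Delta_k<1/(5k)$ and $k\Delta_k\to1/5$.*

So no fixed number of ends makes Alice safe. One-ended Tron is not a case of our game, but its constant $1/5$ reappears in the limit. Section 2 contains the proofs, and Section 3 lists some open problems.

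### Related work

Miltzow [7] showed that in one-ended Tron on general graphs Bob can claim all but a constant number of vertices. His constructions let Bob wait until Alice is forced to commit herself, and ours use this idea too.

The closest result to ours is the theorem of [5]. From that paper we take the plan of locating a critical part of the tree and adding up the inequalities that several strategies for Alice provide. Her strategy below is an adaptive version of their "avoid Bob" strategies. We know of no earlier work on Tron with more than one end.

The Pizza Game was solved in [2, 6]. The centroid argument above is the standard one for the one-round Voronoi game on trees; see [4]. For a game in which both players extend the same end of one path, see [3].

## 2. Proof of Theorems 1 and 2

Every subtree of an admissible subtree is admissible. Hence a player can complete his or her subtree to any larger admissible one that the opponent cannot reach. Forced moves after that do no harm.

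In Subsections 2.1–2.4 we bound the value from above. For a fixed tree the value is continuous in $w$. So we may assume that all weights are positive and that distinct vertex sets have distinct weights. We may also assume that the value is positive. **We rescale the weights so that the value is 1**, and we denote the new total weight by $W$. Our task is to bound $W$ from below.

We use the following known fact [8, 9]. It is usually stated for edge weights; to translate, add a new root above the old one and move each weight to the edge towards the new root.

**Lemma 3.** *In a rooted tree with non-negative vertex weights, start with the empty set and repeatedly add a path from the root that increases the weight the most. After $j$ steps, the result is a heaviest union of at most $j$ paths from the root. In particular, the increments of this maximum weight are non-increasing in $j$.*

For an edge $uv$, let $T(u|v)$ be the component of $T-uv$ that contains $u$. We define three maximum weights inside $T(u|v)$:

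- $M(u|v)$, over all admissible subtrees;
- $F(u|v)$, over all admissible subtrees containing $u$;
- $f_j(u|v)$, over all unions of at most $j$ paths starting at $u$, with $f_0=0$.

The definitions and Lemma 3 give
$$f_{k-1}\le F\le M\le f_k,\qquad f_1\ge M/k,\qquad f_{k-1}\ge(1-1/k)M. \tag{1}$$

Let $Q$ be the heaviest admissible subtree of $T$.

**Lemma 4.** *If $u\in Q$ and $uv$ is an edge, then the subtree attaining $F(u|v)$ contains $Q'=Q\cap T(u|v)$.*

*Proof.* This is clear if $v\notin Q$ or $Q'=\{u\}$. Otherwise $Q'$ has $j$ leaves other than $u$, where $1\le j\le k-1$. By the maximality of $Q$, it is the heaviest union of $j$ paths from $u$ in $T(u|v)$.

Apply Lemma 3 to each branch $T(c|u)$ with $c\ne v$. Then $Q'$ consists of $u$ and the $j$ largest increments over all these branches. A subtree containing $u$, with $j_c$ leaves in the branch at $c$, is admissible exactly when $\sum_c j_c\le k$ and all $j_c\le k-1$. So $F(u|v)$ is attained by taking the $k$ largest among the first $k-1$ increments of each branch. These include the $k-1$ largest increments overall. ∎

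### 2.1. Walking towards Bob

Call an oriented edge $(u,v)$

- *unsafe* if $M(v|u)\ge F(u|v)+1$, and
- *blocked* if $F(v|u)\ge F(u|v)+1$.

A *run* is an oriented path with at least one edge, all of whose edges are unsafe and whose last edge is blocked. If $u\in Q$ and $v\notin Q$, then $F(u|v)=w(Q)$, so $(u,v)$ is not unsafe. Thus a run that starts in $Q$ stays in $Q$.

**Lemma 5.** *Every vertex has an unsafe outgoing edge, and every vertex of $Q$ starts a run.*

*Proof.* Suppose Alice starts at $u$ and Bob's optimal reply lies in $T(v|u)$. She can collect $F(u|v)$, while he gets at most $M(v|u)$. Since the value is 1, the edge $(u,v)$ is unsafe.

Now let Alice start in $Q$, and let Bob play optimally. She walks towards his start vertex as long as the next edge is unsafe and the next vertex is free. Suppose she stops at $u$, and the next vertex is $v$. Her walk lies in $Q\cap T(u|v)$, so by Lemma 4 she can still collect $F(u|v)$.

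Bob is confined to $T(v|u)$, and the outcome is at least 1. Hence $(u,v)$ is unsafe, and she stopped because Bob owns $v$. He therefore gets at most $F(v|u)$, so $(u,v)$ is blocked. Her walk, followed by $v$, is a run. ∎

### 2.2. The critical line

Let $X$ be the largest number for which $T$ has two disjoint admissible subtrees of weight at least $X$. Let $U$ be the one of weight $X$. Among the heavier admissible subtrees disjoint from $U$, choose $Z$ as far from $U$ as possible. Let $i$ be the vertex of $U$ closest to $Z$, and let $z$ be the vertex of $Z$ closest to $U$. Then
$$\text{every admissible subtree avoiding } z \text{ has weight at most } X. \tag{2}$$
Indeed, such a subtree either lies in the component of $T-z$ containing $U$ and is disjoint from $Z$, or it is disjoint from $U$ and farther from it than $Z$.

By (2), we have $z\in Q$, and the edge from $z$ towards $U$ is not unsafe. Choose a longest run starting at $z$, and let $b$ be its last vertex. The path from $i$ through $z$ to $b$ is the *line*. We identify its vertices with consecutive integers, so that $i<z<b$, and write
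$$L_u=F(u|u+1),\quad R_u=F(u|u-1),\quad l_u=M(u-1|u),\quad r_u=M(u+1|u).$$

**Lemma 6.** *There is a vertex $a$ with $z\le a<b$ such that, with $Y=r_a$:*

(a) $L_u+1\le r_u\le X$ *for* $z\le u<b$;

(b) $R_u+1\le l_u\le X$ *for* $a<u\le b$;

(c) $L_{b-1}\le X-2$ *and* $R_{a+1}+2\le L_a+1\le Y\le X$.

*Proof.* Part (a) follows from the definition of a run and (2).

Next we show that $l_b\le X$. An admissible subtree of $T(b-1|b)$ that avoids $z$ has weight at most $X$. If it contains $z$, let $u$ be its last vertex on the line. Then its weight is at most $L_u\le X-1$.

Now let $z\le u<b$, and let $s$ be a neighbour of $u$ off the line. We claim that $(u,s)$ is not unsafe. By (1),
$$F(u|s)\ge f_{k-1}(u-1|u)+f_1(u+1|u)\ge(1-1/k)X+r_u/k\ge r_u.$$
Since $M(s|u)\le X$, the same argument gives $L_u\ge M(s|u)$. Together with (a), this yields $F(u|s)>M(s|u)$, proving the claim.

By Lemma 5 there is a run starting at $b$. Its first edge is $(b,b-1)$, since otherwise it would prolong our longest run. By the claim it stays on the line, and it cannot use $(z,z-1)$. So it ends with a blocked edge $(a+1,a)$, where $z\le a<b$. This gives (b), because $l_u\le l_b\le X$. Part (c) follows from (a), (b) and the two blocked edges $(b-1,b)$ and $(a+1,a)$. ∎

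Let $N$ be the total weight of the line vertices $i+1,\dots,a$. For $i<u\le a$, a *side path* at $u$ is a path in $T-u$ that starts at a neighbour of $u$ off the line. Let $h_u$ be the largest weight of a side path at $u$, or 0 if there is none.

### 2.3. Any number of ends

**Lemma 7.** $W\ge5k+\sqrt{3k}-9/4$.

*Proof.* Put $\mu=X/k$. Since $U$ and $Z$ are disjoint, $W>2k\mu$. As $6k\ge5k+\sqrt{3k}-9/4$, we may assume that $\mu<3$.

Let $p=f_{k-1}(i|i+1)$, so $p\ge X-\mu$ by (1). Extending these $k-1$ paths along the line shows that $L_{b-1}\ge p+N$, and that $L_u\ge p+h_u$ for $i<u\le a$. By Lemma 6,
$$p\le X-2,\qquad N\le\mu-2,\qquad h_u\le\mu-1\quad(z\le u\le a). \tag{3}$$

**Step 1.** *Let $i\le u<z$ and $\eta_u=\max\{h_t:u<t\le a\}$. If $\eta_u\le2$, then*
$$X<r_u\le X+\mu-4+\eta_u. \tag{4}$$

Write $g_j=f_j(a+1|a)$. By (1) and Lemma 6(c), we have $g_{k-1}\le Y-2$ and $g_k\ge Y$. So by Lemma 3, each of the first $k$ increments of $g_j$ is at least 2.

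We have $r_u\ge w(Z)>X$, so the subtree attaining $r_u$ contains $z$. It therefore has $j\le k-1$ leaves in $T(a+1|a)$. It is covered by the line vertices $u+1,\dots,a$, by $j$ paths from $a+1$, and by at most $k-j$ side paths at those line vertices. Hence
$$r_u\le N+g_j+(k-j)\eta_u\le N+g_{k-1}+\eta_u\le(\mu-2)+(X-2)+\eta_u .$$

By (3), we may apply (4) with $u=z-1$, which gives $2\mu>5$. So $\mu=5/2+\varepsilon$ with $0<\varepsilon<1/2$.

**Step 2.** *For each $\theta\in[\mu-1,2]$ there is a vertex $t$ with $i<t\le a$ and $\theta-2\varepsilon<h_t\le\theta$.*

Let $u$ be the last of the vertices $i+1,\dots,a$ with $h_u>\theta$, or let $u=i$ if there is none. Then $u<z$ by (3), and $\eta_u\le\theta$. Moreover $L_u>X-\mu+\theta$; for $u=i$ this holds because $L_i=X$.

Let $s\ne u+1$ be a neighbour of $u$. There is a path $P$ that starts at $u$, avoids $s$ and $u+1$, and has weight more than $\mu-1$:

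- If $u>i$ and $s=u-1$, follow the heaviest side path.
- If $u>i$ and $s\ne u-1$, use $f_1(u-1|u)\ge\mu$.
- If $u=i$, go to a leaf of $U$ outside $T(s|i)$. The rest of $U$ is covered by $k-1$ paths from $i$, so $w(P)\ge X-p\ge2$.

By (1) and (2),
$$F(u|s)\ge w(P)+f_{k-1}(u+1|u)>(\mu-1)+(X-\mu)\ge M(s|u)-1 .$$
Thus $(u,s)$ is not unsafe. By Lemma 5, the edge $(u,u+1)$ must be unsafe. Now (4) gives
$$X-\mu+\theta+1<r_u\le X+\mu-4+\eta_u,$$
that is, $\eta_u>\theta-2\varepsilon$. This proves Step 2.

Finally, let $n=\lfloor\frac1{4\varepsilon}-\frac12\rfloor$, and apply Step 2 with $\theta=2-2j\varepsilon$ for $0\le j<n$. We obtain $n$ distinct vertices $t$ with $h_t>\mu-1>3/2$. By (3) they lie strictly between $i$ and $z$, so their side paths avoid $U$ and $Z$. Therefore
$$W\ge2k\mu+\tfrac32n\ge5k+2k\varepsilon+\frac3{8\varepsilon}-\frac94\ge5k+\sqrt{3k}-\frac94 .\qquad∎$$

### 2.4. Two ends

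**Lemma 8.** *If $k=2$, then $W\ge37/2$.*

*Proof.* Now $Q$ is the heaviest path, and it contains $z,\dots,b$. It also contains $i$. Otherwise it leaves the line at some $u$ with $i<u\le z$, and then $h_u>f_1(u-1|u)\ge X/2$. This gives $L_u>X$, contradicting (2) or Lemma 6(a).

Extend the numbering and the notation $L_u,R_u,l_u,r_u,h_u$ from the line to all of $Q$. Let $p_u$ and $s_u$ be the total weights of the vertices $t\le u$ and $t\ge u$ of $Q$, respectively. Maximality of $Q$ gives $h_u\le\min(p_{u-1},s_{u+1})$, and hence
$$L_u=p_u+h_u,\qquad R_u=s_u+h_u,\qquad l_u=\max_{t<u}L_t,\qquad r_u=\max_{t>u}R_t .$$
For the last two formulas, note that a path inside a side branch at $t$ weighs at most $2h_t$. The difference $D_u=R_u-L_u=s_{u+1}-p_{u-1}$ is non-increasing in $u$, and $D_z>0$.

Put $\lambda=h_i$ and $\gamma=X-Y\ge0$. From $L_i=X$ and Lemma 6(c) we get
$$p_i=X-\lambda,\qquad X\ge2\lambda,\qquad N\le\lambda-2,\qquad s_{a+1}\le Y-2 .$$
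It follows that for $i<u\le a$,
$$h_u\ge R_u-Y+2-N\qquad\text{and}\qquad D_u\le N+\lambda-\gamma-2. \tag{5}$$

**A chain of replies.** Put $u_0=i$, and let $u_{t+1}>u_t$ be the vertex with $R_{u_{t+1}}=r_{u_t}$. Stop at the first term $v=u_{m+1}$ that exceeds $a$. Then $R_v=r_a=Y$. We claim that
$$R_{u_{t+1}}\ge L_{u_t}+1\qquad(0\le t\le m). \tag{6}$$
For $u_t\ge z$ this is Lemma 6(a). Suppose $u_t<z$. Then $R_{u_t}>X$: for $t=0$ because $D_i\ge D_z>0$, and for $t\ge1$ because $R_{u_t}\ge R_z$. By (2), the edge $(u_t,u_t-1)$ is not unsafe. So Lemma 5 gives (6).

In particular $R_{u_1}\ge X+1>Y$, so $m\ge1$. By (5) and (6), each difference $R_{u_t}-R_{u_{t+1}}$ with $1\le t\le m$ is at most
$$\sigma:=N+\lambda-\gamma-3\le2\lambda-\gamma-5 .$$
Summing these differences gives
$$\gamma+1\le m\sigma. \tag{7}$$

**Counting the weight.** Let
$$\rho=\sum_{i<u\le a,\ u\ne u_1}h_u,\qquad E=\sum_{a<u<v}\bigl(w(u)+h_u\bigr).$$
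The paths attaining $L_i$ and $R_v$ are disjoint from each other and from everything counted in $N$, $h_{u_1}$, $\rho$ and $E$. By (5), we have $N+h_{u_1}\ge\gamma+3$. Therefore
$$W\ge X+Y+(\gamma+3)+\rho+E\ge4\lambda+3+\rho+E. \tag{8}$$

We also need the following bound:
$$\text{if }\gamma<1,\text{ then }E\ge3-\gamma. \tag{9}$$
To prove it, let $\gamma<1$. Lemma 6(b) gives $R_u\le X-1<Y$ for $a<u\le b$, so $v>b$.

Suppose that a run from $v$ goes in the increasing direction. Then $L_v\le r_v-1\le Y-1$. For $b\le u<v$, the inequality $R_u\le R_v$ implies $h_u\le h_v$, and so $L_u\le L_v\le Y-1=r_u-1$. All these edges $(u,u+1)$ are unsafe, so our longest run from $z$ can be prolonged. This is a contradiction.

Hence $(v,v-1)$ is unsafe, and some $y<v$ has $L_y\ge Y+1>X$. Since $l_b\le X$, we have $y\ge b$. Thus $E\ge L_y-p_{b-1}\ge(Y+1)-(X-2)$, which proves (9).

If $m\ge2$, then $R_{u_2}\ge X+1-\sigma$, and (5) yields
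$$h_{u_2}\ge\gamma+3-\sigma-N=2\gamma+6-\lambda-2N\ge2\gamma+10-3\lambda. \tag{10}$$

**Case 1: $m\ge3$.** By (5), we have $h_{u_3}\ge2-N\ge4-\lambda$. With (8) and (10), this gives $W\ge17+2\gamma+E$. By (9), this is at least 19.

**Case 2: $m=2$.** By (7), we have $4\lambda\ge3\gamma+11$. So (8) and (10) give
$$W\ge\lambda+2\gamma+13+E\ge\frac{63+11\gamma}4+E .$$
For $\gamma\ge1$ this is at least $37/2$. For $\gamma<1$ it is at least $75/4$, by (9).

**Case 3: $m=1$.** By (7), we have $\lambda\ge\gamma+3$. If $\lambda\ge4$, then $W\ge19$ by (8). So assume that $\lambda<4$, and hence $\gamma<1$.

By (6), we have $D_{u_1}\ge\gamma+2$. On the other hand, $D_a\le s_{a+1}-p_i\le\lambda-\gamma-2<2$. Thus $u_1\ne a$, and so $\rho\ge h_a$. Add the two inequalities
$$s_{a+1}+N-p_i\ge D_{u_1}\ge\gamma+2\qquad\text{and}\qquad p_i+N+h_a=L_a\ge s_{a+1}+1 .$$
We obtain $h_a\ge\gamma+3-2N\ge\gamma+7-2\lambda$. Now (8) and (9) give $W\ge2\lambda+13\ge19$. ∎

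### 2.5. Good trees for Bob

We now drop the assumptions on $w$. We describe each tree with convenient weights, which are to be divided by their sum.

**Lemma 9.** *For $k=2$, Bob can force a lead of 2 on the tree in Figure 1, whose total weight is 37.*

*Proof.* The table gives Bob's reply to every start except $v_8$. In each row, Alice cannot reach the path that gives Bob the stated weight.

| Alice starts at | Bob starts at | Alice gets at most | Bob gets at least |
|---|---|---|---|
| a leaf | its neighbour | 8 | 14 |
| $v_1$ | $v_2$ | 14 | $5+3+8=16$ |
| $v_2$ | $v_3$ | 12 | $3+3+8=14$ |
| $v_3,\dots,v_7$ | $v_8$ | 10 | $4+8=12$ |

If Alice starts at $v_8$, Bob starts at $v_1$. Whenever she takes a leaf at $v_8$, he takes a leaf at $v_1$. If she takes both leaves, he wins by 14 to 12.

Otherwise she moves to $v_7$ while each of them has at most one of these leaves. Bob then claims $v_2,v_3,v_4$ and arrives at $v_4$ first. He takes a leaf at $v_1$ if he has none yet. He gets at least 10, and she gets at most 8. ∎

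In this tree Bob has to outwait Alice from only one side. Our tree for large $k$ is symmetric, so both players have the same waiting moves. The legs below make Alice pay for using them.

**Lemma 10.** *Let $m\ge1$ and $k>2m$. There is a tree of total weight $5k+3(k+1)/m+8m+7$ on which Bob can force a lead of 1.*

*Proof.* Put $\varepsilon=1/m$, $\nu=(1+\varepsilon)/2$ and $\alpha=3\nu+1$. A *half* is built from a path $u_0,u_1,\dots,u_m,c$, in which $c$ has weight $\nu$ and the other vertices have weight 0. We attach the following *pieces*:

- a leaf of weight $\alpha-t\varepsilon$ at $u_t$, for $1\le t\le m$;
- a leaf of weight $2\nu$ at $c$;
- $k$ paths at $u_0$, called *legs*, where leg $j$ has total weight $\alpha_j=\alpha+\varepsilon\max(0,j-k+2m)$.

Thus $\alpha_1=\alpha$, $\alpha_k=\alpha+2$ and $0\le\alpha_{j+1}-\alpha_j\le\varepsilon$. Every leg is heavier than every other piece. Choose the lengths of the legs in the order $k,\dots,1$, so that leg $j$ has more vertices than the half has outside legs $1,\dots,j$.

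Take two halves, the second with primed names. Join $c$ to $c'$ through $m+1$ new vertices of weight 0, which form the *bridge*. The legs of a half have total weight $S=k\alpha+2m+1$. The whole tree has weight
$$2\Bigl(S+m\alpha-\frac{m+1}2+\alpha-1\Bigr)=5k+\frac{3(k+1)}m+8m+7 .$$

Suppose Alice's subtree avoids $c'$ and meets the path from $u_0$ to $c'$. Let $x$ be its last vertex on that path. If $x\ne u_0$, then $x$ or the leaf attached to $x$ is one of her leaves, so she meets at most $k-1$ other pieces. These weigh at most $S-\alpha$. Her weight is therefore at most
$$S-t\varepsilon\ \text{ if }x=u_t,\qquad S-1\ \text{ if }x=c,\qquad S-\alpha+\nu\ \text{ if }x\text{ is on the bridge}. \tag{11}$$
The first bound also holds for $t=0$. By symmetry, we may assume that Alice starts in the first half or on the bridge.

**Case 1: Alice starts in a piece.** Bob starts at the vertex where that piece is attached. She gets at most $\alpha+2$. He gets another leg at $u_0$ and the $k-1$ heaviest legs at $u_0'$, so at least $S\ge3\alpha>\alpha+3$.

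**Case 2: Alice starts at $u_t$ with $t<m$.** Bob starts at $u_{t+1}$. He takes its leaf, the path to $u_0'$, and the $k-1$ heaviest legs there. This gives him
$$\alpha-(t+1)\varepsilon+2\nu+S-\alpha=S-t\varepsilon+1,$$
so he leads by at least 1, by (11).

**Case 3: Alice starts on the bridge.** Bob starts at $c'$. He takes its leaf and the $k-1$ heaviest legs at $u_0'$, and gets $S-\alpha+3\nu$. By (11), he leads by at least $2\nu>1$.

**Case 4: Alice starts at $u_m$ or $c$.** Bob starts at $u_0'$. He claims his legs completely, in the order $1,2,\dots,k$, until Alice enters the bridge. If she never does, he gets $S$, and she gets at most $S-1$ by (11).

So suppose she enters the bridge at a moment when Bob has entered exactly $j$ legs. We claim that she has entered her own legs $1,\dots,j-1$. A player who is skipped once never moves again, so she has made at least as many moves in her half as Bob has made in his. In particular, she owns at least as many vertices there as legs $1,\dots,j-1$ contain. By the choice of lengths, this is impossible if she has missed one of these legs.

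If $j=k$, Bob completes his legs and gets $S$. Alice has $k-1$ leaves in legs $1,\dots,k-1$. Her only other leaf lies on or beyond the bridge, and she cannot pass $u_0'$. She gets at most
$$S-\alpha_k+2\nu+(\alpha-\varepsilon)=S-1 .$$

If $j<k$, Bob walks from $u_0'$ to $c'$. This takes $m+1$ moves, so he arrives before Alice. He then takes the leaf at $c'$ and all legs except leg $j+1$, and gets $S-\alpha_{j+1}+3\nu$. Alice has a leaf on the bridge and meets at most $k-1$ pieces, among them legs $1,\dots,j-1$. So she gets at most $S-\alpha_{\max(j,1)}+\nu$. Bob leads by at least $2\nu-\varepsilon=1$. ∎

**Proof of Theorem 1.** Lemma 8 gives $\Delta_2\le2/37$, and Lemma 9 shows that the tree in Figure 1 attains this value. ∎

**Proof of Theorem 2.** The left inequality follows from Lemma 7. For $k=2$, the right inequality follows from Theorem 1. For $k\ge3$, apply Lemma 10 with $m=\lceil\sqrt k/2\rceil$, which satisfies $2m<k$. This gives
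$$\frac1{\Delta_k}\le5k+10\sqrt k+\frac6{\sqrt k}+15<5k+10\sqrt k+19 .$$
Finally, $\sqrt{3k}>9/4$ for all $k\ge2$, so $\Delta_k<1/(5k)$. ∎

## 3. Open Problems

We have determined Bob's largest lead on weighted trees exactly for two ends, and asymptotically for many ends. We do not know $\Delta_k$ exactly for any $k\ge3$. The term of order $\sqrt k$ has the same source in Lemmas 7 and 10: saving weight on each of the $k$ legs requires many additional side paths. We expect this trade-off to have a sharp constant, which by Theorem 2 would lie between $\sqrt3$ and 10.

**Conjecture.** The limit of $(1/\Delta_k-5k)/\sqrt k$ as $k\to\infty$ exists.

Alice never needs to pass in our strategies, so the upper bounds on $\Delta_k$ remain valid if passing is allowed. Bob's strategies in Lemmas 9 and 10 do depend on her being forced to move. It would be interesting to find his largest lead when passing is allowed, and also when all vertices have the same weight.
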